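# Decentralized Stochastic Optimization with Non-Summable Stepsize Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private random stepsizes let the agents of a network mask their gradients without adding noise to them. Wang and Poor proved that such a scheme converges to an exact minimizer when the differences between the agents' mean stepsizes are absolutely summable. This says that the accumulated differences have finite 1-variation. In this paper, we prove that finite $p$-variation for any $p<2$ is enough for almost sure convergence of all agents to a common minimizer, with no further assumption on the objective functions, the gradient noise, or the network. The mean stepsizes may also depend on the coordinate and on the past. The range of exponents is optimal, since convergence can fail for $p=2$. Moreover, every pattern of differences with infinite 2-variation causes divergence on some convex problem when it is suitably timed. For non-convex objectives with bounded gradients, we show that finite 2-variation makes the gradient of the aggregate objective vanish almost surely, without any condition on Hessians.

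## I. Introduction

In decentralized stochastic gradient descent (SGD), agents minimize the average of their objective functions by combining noisy local gradients with information from their neighbors [1], [2]. The exchanged messages can reveal gradients, and gradients can reveal training data [3]. Wang and Poor [4] therefore proposed that each agent multiply its gradient by a private random diagonal stepsize matrix. Their main theorem [4, Theorem 2] gives almost sure convergence to a common minimizer when the aggregate objective is convex. The local objectives may be non-convex, the solution set may be unbounded, and neither gradients nor iterates are assumed bounded. However, the mean stepsizes $\bar\lambda_i^k$ must be deterministic scalars with

$$\sum_{k}\sum_{i\ne j}|\bar\lambda_i^k-\bar\lambda_j^k|<\infty. \tag{1}$$

Each agent thus has a finite lifetime allowance for departing from a common schedule, even if it later compensates for every departure.

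Unequal stepsizes have been studied in several other settings. Wang and Nedić [5] treat exact gradients, also under summability conditions on the stepsize differences. Gradient tracking permits uncoordinated constant stepsizes [6], [7], but exchanges a second variable. Cancellation of errors over time is classical in stochastic approximation [8], [9], and is used for federated learning with irregular participation in [10]. Those arguments compare the iterates with a gradient trajectory over windows of bounded length. They yield stationarity or, for bounded iterates, convergence to the solution set. Convergence to a single point has been obtained in this way under Łojasiewicz-type inequalities [11], [12], which smooth convex functions need not satisfy. To our knowledge, (1) is the weakest condition previously known to give the conclusion of [4, Theorem 2] for its full class of problems.

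Our approach treats the accumulated stepsize differences as a path that drives the iteration, and estimates its effect by the method of Young [13]. This requires a bound on the oscillations of the iterates over an infinite horizon. Unperturbed gradient descent admits such a bound because it is self-contracted [14], [15], and bounded self-contracted curves have finite length [16], [17]. The perturbed iterates are not self-contracted and can have infinite length. We compare them with gradient descent restarted on every interval of a nested family of random partitions, and close the resulting estimates over all scales at once.

The contributions are as follows: 1) We replace (1) by finite $p$-variation of the accumulated differences for any $p<2$, and allow adaptive, coordinate-dependent means. Condition (1) is the case $p=1$. 2) For non-convex objectives we allow $p=2$ and remove the Lipschitz Hessian assumption of [4, Theorem 4]. 3) We prove that, for convergence of the iterates in the convex case, finite 2-variation is not sufficient, and that it is necessary for any condition that, like (1), ignores the timing of the differences.

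Sec. II states the problem, and Sec. III describes the algorithm and the new condition. Secs. IV and V treat the convex and non-convex cases. Sec. VI proves sharpness, and Sec. VII concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, $\mathbf 1$ is the all-ones vector, and "a.s." means almost surely. Intervals of iteration indices consist of integers. For a sequence $S$, an interval $I$, and $p\ge1$, let

$$\operatorname{osc}(S;I)=\sup_{k,l\in I}\|S^k-S^l\|,\qquad V_p(S;I)=\sup\Big(\sum_j\|S^{k_{j+1}}-S^{k_j}\|^p\Big)^{1/p},$$

where the last supremum is over finite increasing sequences in $I$. The $p$-variation of $S$ is $V_p(S)=V_p(S;[0,\infty))$. It is a seminorm in $S$ and is nonincreasing in $p$. The quantity $V_p^p$ is superadditive over adjacent intervals. Hence $V_p(S)<\infty$ implies $V_p(S;[n,\infty))\to0$, since otherwise infinitely many disjoint finite intervals would each contribute a fixed positive amount.

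## II. Problem Formulation

A network of $m$ agents seeks to solve

$$\min_{x\in\mathbb R^d}F(x)=\frac1m\sum_{i=1}^m f_i(x).$$

We write $X^*$ for the solution set and $F^*$ for the optimal value. At iteration $k$, agent $i$ holds $x_i^k$ and obtains a stochastic gradient $g_i^k$. The $\sigma$-algebra $\mathcal F_k$ contains everything determined before the random draws of iteration $k$, including all $x_i^k$. We keep the two assumptions of [4].

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and

$$\mathbb E[g_i^k|\mathcal F_k]=\nabla f_i(x_i^k),\qquad \mathbb E\big[\|g_i^k-\nabla f_i(x_i^k)\|^2\,\big|\,\mathcal F_k\big]\le\sigma_g^2.$$

**Assumption 2.** The weight matrix $W=(w_{ij})$ is doubly stochastic, and $W-\mathbf 1\mathbf 1^T/m$ has spectral radius $\rho<1$.

## III. The Algorithm and Its Stepsize Offsets

The algorithm of [4] is

$$x_i^{k+1}=\sum_{j}\big(w_{ij}x_j^k-b_{ij}^k\Lambda_j^kg_j^k\big). \tag{2}$$

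The $j$th summand is the message from agent $j$ to agent $i$. Agent $j$ privately draws the diagonal matrix $\Lambda_j^k$ and the $j$th column of the nonnegative column-stochastic matrix $B^k=(b_{ij}^k)$. Given $\mathcal F_k$, the matrix $\Lambda_j^k$ has a finite second moment and is independent of $g_j^k$.

Write $\mathbb E[\Lambda_i^k|\mathcal F_k]=\operatorname{diag}(\bar\lambda_i^k)$, where $\bar\lambda_i^k\in\mathbb R^d$ may be random. Given $\mathcal F_k$-measurable baseline stepsizes $\gamma_k\ge0$, define

$$S_i^k=\sum_{l<k}(\bar\lambda_i^l-\gamma_l\mathbf 1),\qquad q_k=\gamma_k^2+\sum_{i=1}^m\mathbb E\big[\|\Lambda_i^k\|^2\,\big|\,\mathcal F_k\big].$$

We call $S^k=(S_1^k,\dots,S_m^k)\in\mathbb R^{md}$ the *offset*. It records how far each agent is ahead of or behind the baseline. Our stepsize conditions are

$$\sum_k\gamma_k=\infty,\qquad \sum_kq_k<\infty\qquad\text{a.s.}, \tag{3}$$

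$$V_p(S)<\infty\qquad\text{a.s.} \tag{4}$$

In [4], the means are nonnegative deterministic scalars that are non-summable and square summable, and the variances are summable. Taking $\gamma_k$ to be the average of the means gives (3). For this choice, (1) is equivalent to (4) with $p=1$.

## IV. Convergence Analysis for a Convex Aggregate Objective

Throughout this section, $F$ is convex, $\nabla F$ is $L$-Lipschitz, and $X^*\neq\emptyset$. We first collect known properties of gradient descent; for part 2), see [14], [15].

**Lemma 1.** Let $0\le\gamma_k\le1/L$ and $w^{k+1}=w^k-\gamma_k\nabla F(w^k)$.

1) The map $x\mapsto x-\gamma_k\nabla F(x)$ is nonexpansive, and for $\theta\in X^*$,
$$\|x-\gamma_k\nabla F(x)-\theta\|^2\le\|x-\theta\|^2-\gamma_k(F(x)-F^*).$$

2) There is $\kappa\ge1$, depending only on $d$, such that $\sum_{k=s}^{t-1}\|w^{k+1}-w^k\|\le\kappa\operatorname{osc}(w;[s,t])$ for all $s\le t$.

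3) If $\sum_k\gamma_k=\infty$, then $w^k$ converges to a point of $X^*$.

*Proof.* Part 1) follows by expanding the squares and using convexity and the cocoercivity inequality $\|\nabla F(x)-\nabla F(y)\|^2\le L\langle\nabla F(x)-\nabla F(y),x-y\rangle$.

The descent lemma and convexity give, for every $y$,

$$\|w^{k+1}-y\|^2\le\|w^k-y\|^2-2\gamma_k\big(F(w^{k+1})-F(y)\big).$$

Taking $y=w^k$ shows that $F(w^k)$ is nonincreasing. Taking $y=w^t$ then shows that $\|w^k-w^t\|$ is nonincreasing in $k\le t$, which is the definition of a self-contracted curve. By [17, Theorem 3.3], every self-contracted curve in $\mathbb R^d$, continuous or not, has length at most a dimensional constant times its diameter. This proves 2).

By 1), $w^k$ is bounded and $\sum_k\gamma_k(F(w^k)-F^*)<\infty$. By 2), it converges, so 3) follows. ∎

We next prove a general result on perturbed gradient recursions.

**Theorem 1.** Let $1\le p<2$ and let $U:\mathbb R^d\to\mathbb R^{d\times r}$ be Lipschitz. Suppose that an adapted sequence satisfies

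$$z^{k+1}=z^k-\gamma_k\nabla F(z^k)+U(z^k)\mu^k+\xi^k+e^k, \tag{5}$$

where $\gamma_k\ge0$, $\mu^k$, and $e^k$ are $\mathcal F_k$-measurable. Put $S^k=\sum_{l<k}\mu^l$ and $R_k=1+\max_{l\le k}\|z^l\|$. Suppose that, for some $\mathcal F_k$-measurable $\beta_k$,

$$\gamma_k^2\le\beta_k,\quad \|e^k\|\le\beta_kR_k,\quad \mathbb E[\xi^k|\mathcal F_k]=0,\quad \mathbb E[\|\xi^k\|^2|\mathcal F_k]\le\beta_kR_k^2. \tag{6}$$

If $\sum_k\gamma_k=\infty$, $\sum_k\beta_k<\infty$, and $V_p(S)<\infty$ a.s., then a.s. $z^k$ converges to a point of $X^*$ and $\sum_k\gamma_k(F(z^k)-F^*)<\infty$.

*Proof.* A translation changes $R_k$ by at most a constant factor. After enlarging $\beta_k$, we may therefore assume that $0\in X^*$ and $\beta_k>0$. Set $\alpha=1/p-1/2>0$ and fix an integer $K$ with

$$K^\alpha\ge4\kappa. \tag{7}$$

Below, $C$ denotes deterministic constants that depend only on $p,d,L,U$.

**Part I: Stopping and partitioning.** Fix integers $n<N$ and $0<\varepsilon\le\min\{1,L^{-2}\}$. Put $R=R_n$ and

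$$A_k=\sum_{l=n}^{k-1}\beta_l+V_p(S;[n,k])^p,\qquad k\ge n.$$

This sequence is strictly increasing, and $A_{k+1}$ is $\mathcal F_k$-measurable. Hence

$$T=\min\{k\ge n:\ k=N,\ \text{or }R_k>3R,\ \text{or }A_{k+1}\ge\varepsilon\}$$

is a stopping time, and $A_T<\varepsilon$. For $n\le k<T$ we have

$$R_k\le3R,\qquad\|U(z^k)\|\le CR,\qquad\beta_k<\varepsilon,\qquad\gamma_k\le1/L. \tag{8}$$

For $\ell\ge0$, divide $[0,\varepsilon)$ into $K^\ell$ equal half-open intervals $J$. The sets $I=\{k\in[n,T]:A_k\in J\}$ are the *cells* of level $\ell$. We denote this family, indexed by $J$, by $\mathcal P_\ell$. Empty cells contribute zero to all sums below. The cells form nested partitions of $[n,T]$ into intervals, and these are eventually singletons. By superadditivity, each cell $I=[s,t]\in\mathcal P_\ell$ satisfies

$$\sum_{k=s}^{t-1}\beta_k\le\varepsilon K^{-\ell},\qquad\operatorname{osc}(S;I)\le\varepsilon^{1/p}K^{-\ell/p}. \tag{9}$$

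Let $w_I$ be gradient descent on $I$ with stepsizes $\gamma_k$ and $w_I^s=z^s$. Define

$$\omega(I)=\frac{\operatorname{osc}(z;I)}R,\qquad\Delta(I)=\frac{\max_{k\in I}\|z^k-w_I^k\|}R,$$

$$Q_\ell=\mathbb E\sum_{I\in\mathcal P_\ell}\omega(I)^2,\qquad D_\ell=\mathbb E\sum_{I\in\mathcal P_\ell}\Delta(I)^2,\qquad\Theta=\sum_{\ell\ge0}K^{-\alpha\ell}Q_\ell^{1/2}.$$

These quantities are finite. Indeed, $Z=R^{-1}\sum_{k=n}^{T-1}\|z^{k+1}-z^k\|$ is square integrable by (5), (6), (8), (9), and $T\le N$. We have $Q_\ell\le\mathbb EZ^2$ for every $\ell$. Also, $\Delta(I)\le\omega(I)+6$ by (8) and the bound $\|w_I^k\|\le\|z^s\|$ from Lemma 1.

Lemma 1 further gives, for $I\in\mathcal P_\ell$ and every $j\ge\ell$,

$$\frac1R\sum_{I'\in\mathcal P_j,\ I'\subset I}\operatorname{osc}(w_I;I')\le\kappa\big(\omega(I)+2\Delta(I)\big). \tag{10}$$

**Part II: Bounding $D_\ell$ in terms of $\Theta$.** Fix $I=[s,t]\in\mathcal P_\ell$. Write $U^k=U(z^k)$, $\delta^k=z^k-w_I^k$, and

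$$\eta^k=\delta^k-\gamma_k\big(\nabla F(z^k)-\nabla F(w_I^k)\big).$$

For $s\le k<t$ we have $\|\eta^k\|\le\|\delta^k\|\le6R$ and $\delta^{k+1}=\eta^k+\xi^k+e^k+U^k\mu^k$. The inequality $\|x\|^2\le\|x-y\|^2+2\langle x,y\rangle$ yields

$$\|\delta^{k+1}\|^2\le\|\eta^k\|^2+2\langle\eta^k,\xi^k\rangle+\|\xi^k\|^2+2\langle\delta^{k+1},e^k\rangle+2\langle\delta^{k+1},U^k\mu^k\rangle. \tag{11}$$

We bound the partial sums of the last term by Lemma 2 in the Appendix. Let $I'$ be a subcell of $I$, and let $a,b,c\in I'$ with $a,c<\max I'$. Then $a,c<T$, so (8) gives

$$\begin{aligned}\|(U^a)^T\delta^b-(U^c)^T\delta^c\|&\le\|U^a\|\|\delta^b-\delta^c\|+\|U^a-U^c\|\|\delta^c\|\\&\le CR\big(\operatorname{osc}(z;I')+\operatorname{osc}(w_I;I')\big).\end{aligned}$$

Now sum (11) from $s$, where $\delta^s=0$, and maximize over the endpoint. Lemma 2, (9), and (10) give

$$\begin{aligned}\Delta(I)^2\le{}&2M(I)+\sum_{k=s}^{t-1}\frac{\|\xi^k\|^2}{R^2}+6\varepsilon K^{-\ell}\Delta(I)\\&+C\varepsilon^{1/p}\sum_{j\ge\ell}K^{-j/p}\Big(\omega(I)+\Delta(I)+\sum_{I'\in\mathcal P_j,\ I'\subset I}\omega(I')\Big),\end{aligned} \tag{12}$$

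where $M(I)=R^{-2}\max_{l\in I}\big|\sum_{k=s}^{l-1}\langle\eta^k,\xi^k\rangle\big|$.

Let $J$ be the deterministic interval that defines $I$. The event that both $k$ and $k+1$ belong to $I$ is $\{k<T,\ A_k\in J,\ A_{k+1}\in J\}$, which lies in $\mathcal F_k$. On this event, $\eta^k$ is $\mathcal F_k$-measurable. Thus $M(I)$ is the maximal absolute value of a square-integrable martingale. By (6), (8), and (9), the predictable quadratic variation of this martingale is at most $9\varepsilon K^{-\ell}\Delta(I)^2$. Doob's inequality gives

$$\mathbb EM(I)\le6\big(\varepsilon K^{-\ell}\,\mathbb E\Delta(I)^2\big)^{1/2}.$$

Sum (12) over the $K^\ell$ cells and take expectations. By the Cauchy–Schwarz inequality,

$$\sum_{I\in\mathcal P_\ell}\mathbb EM(I)\le6(\varepsilon D_\ell)^{1/2},\quad \mathbb E\sum_{I\in\mathcal P_\ell}\Delta(I)\le K^{\ell/2}D_\ell^{1/2},\quad \mathbb E\sum_{I\in\mathcal P_j}\omega(I)\le K^{j/2}Q_j^{1/2}.$$

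The terms $\|\xi^k\|^2/R^2$ contribute at most $9\varepsilon$. Since $\varepsilon\le\varepsilon^{1/p}\le\varepsilon^{1/2}$, we obtain

$$D_\ell\le C\big(\varepsilon+(\varepsilon D_\ell)^{1/2}+\varepsilon^{1/p}\Theta\big).$$

Absorbing the square-root term gives

$$D_\ell\le C\varepsilon^{1/p}(1+\Theta)\qquad\text{for every }\ell. \tag{13}$$

**Part III: Bounding $\Theta$.** Each of the $K$ children $I'$ of a cell $I$ satisfies $\omega(I')\le\operatorname{osc}(w_I;I')/R+2\Delta(I)$. By (10),

$$\sum_{I'}\omega(I')^2\le2\kappa^2\big(\omega(I)+2\Delta(I)\big)^2+8K\Delta(I)^2.$$

Consequently,

$$Q_{\ell+1}\le4\kappa^2Q_\ell+(16\kappa^2+8K)D_\ell. \tag{14}$$

The coefficient of $Q_\ell$ does not depend on $K$, which is what allows (7) to close the argument. On the cell $I=[n,T]$ we have $\|w_I^k\|\le R$, so $Q_0\le8+8D_0$. Iterating (14) and using (13) gives $Q_\ell\le C(2\kappa)^{2\ell}(1+\Theta)$. By (7),

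$$\Theta\le C(1+\Theta)^{1/2}\sum_{\ell\ge0}2^{-\ell}.$$

Since $\Theta$ is finite, we conclude that

$$\Theta\le C,\qquad D_0\le C\varepsilon^{1/p}, \tag{15}$$

uniformly in $n$, $N$, and $\varepsilon$.

**Part IV: Convergence of the iterates.** Let $w_n^k$, $k\ge n$, be gradient descent with stepsizes $\gamma_k$ and $w_n^n=z^n$. Put

$$\Gamma_n=\frac{\sup_{k\ge n}\|z^k-w_n^k\|}{R_n},\qquad E_n=\Big\{\sum_{k\ge n}\beta_k+V_p(S;[n,\infty))^p<\varepsilon\Big\}.$$

For fixed $\varepsilon$ we have $P(E_n)\to1$. On $E_n$, the inequality $T<N$ forces $R_T>3R$. Then $\|z^T\|>2R$, and hence $\Delta([n,T])>1$. For $0<a\le1$, (15) therefore gives

$$P\Big(E_n\cap\Big\{\max_{n\le k\le N}\|z^k-w_n^k\|>aR\Big\}\Big)\le P\big(\Delta([n,T])>a\big)\le\frac{C\varepsilon^{1/p}}{a^2}.$$

Let $N\to\infty$, then $n\to\infty$, and finally $\varepsilon\to0$. This shows that $\Gamma_n\to0$ in probability, and hence a.s. along a subsequence.

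Fix an outcome for which this convergence and the hypotheses hold. For large $n$ in the subsequence, Lemma 1 shows that $w_n^k$ converges to some $\theta_n\in X^*$. Since $\Gamma_n<\infty$, it follows that $R_\infty=\sup_kR_k<\infty$. Along the subsequence,

$$\limsup_{k\to\infty}\|z^k-\theta_n\|\le\Gamma_nR_\infty\to0.$$

Thus $z^k$ is a Cauchy sequence, and its limit belongs to the closed set $X^*$.

**Part V: Summability of the optimality gaps.** Apply (11) on $[n,T]$ with $w_I$ replaced by the constant sequence $0$. Now $\delta^k=z^k$, and Lemma 1 gives $\|\eta^k\|^2\le\|z^k\|^2-\gamma_k(F(z^k)-F^*)$. Sum over $k$, divide by $R^2$, and take expectations.

The martingale term has mean zero. The terms with $\|\xi^k\|^2$ and $e^k$ contribute at most $C(1+Q_0^{1/2})$. By Lemma 2, including its boundary term, the terms with $\mu^k$ contribute at most $C(1+\Theta)$. Hence

$$\mathbb E\Big[R^{-2}\sum_{k=n}^{T-1}\gamma_k(F(z^k)-F^*)\Big]\le C.$$

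On $E_n\cap\{\Gamma_n\le1\}$ we have $T=N$ for every $N$. By monotone convergence, the infinite series is a.s. finite on this event. The probability of this event tends to one as $n\to\infty$. ∎

We can now prove the main result.

**Theorem 2.** Let Assumptions 1 and 2 hold, let $F$ be convex, and let $X^*\ne\emptyset$. Suppose that the stepsizes satisfy (3), and (4) for some $p\in[1,2)$. Then a.s. all sequences $x_i^k$ generated by (2) converge to the same point of $X^*$. Moreover, $\bar x^k=\frac1m\sum_ix_i^k$ satisfies

$$\sum_k\gamma_k\big(F(\bar x^k)-F^*\big)<\infty\qquad\text{a.s.} \tag{16}$$

*Proof.* We verify the hypotheses of Theorem 1 for $z^k=\bar x^k$. Constants may now depend on the objective functions, $\sigma_g$, and $W$.

**Part I: The disagreement.** Let $y^k$ stack the vectors $x_i^k-z^k$, and put $\widetilde W=(W-\mathbf 1\mathbf 1^T/m)\otimes I_d$. Choose $\rho_0\in(\rho,1)$. The norm $\|y\|_*=\sum_{j\ge0}\rho_0^{-j}\|\widetilde W^jy\|$ satisfies $\|\widetilde Wy\|_*\le\rho_0\|y\|_*$. Since $\|B^k\|\le\sqrt m$, (2) gives

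$$\|y^{k+1}\|_*\le\rho_0\|y^k\|_*+C\sum_i\|\Lambda_i^kg_i^k\|.$$

Using $(\rho_0a+b)^2\le\rho_0a^2+b^2/(1-\rho_0)$, we obtain

$$\|y^{k+1}\|_*^2\le\rho_0\|y^k\|_*^2+C\sum_i\|\Lambda_i^kg_i^k\|^2. \tag{17}$$

Assumption 1 and conditional independence give

$$\mathbb E\big[\|\Lambda_i^kg_i^k\|^2\,\big|\,\mathcal F_k\big]\le Cq_k\big(R_k^2+\|y^k\|_*^2\big). \tag{18}$$

Put $u_k=\|y^k\|_*^2/R_k^2$. Because $R_{k+1}\ge R_k$,

$$\mathbb E[u_{k+1}|\mathcal F_k]\le(1+Cq_k)u_k+Cq_k-(1-\rho_0)u_k.$$

Lemma 3 in the Appendix yields $\sum_ku_k<\infty$ a.s.

**Part II: The average.** Both $W$ and $B^k$ are column stochastic, so $z^{k+1}=z^k-\frac1m\sum_i\Lambda_i^kg_i^k$. This has the form (5), with $\mu^k=S^{k+1}-S^k$ and

$$\begin{aligned}U(z)&=-\frac1m\big[\operatorname{diag}\nabla f_1(z),\dots,\operatorname{diag}\nabla f_m(z)\big],\\ \xi^k&=-\frac1m\sum_i\big(\Lambda_i^kg_i^k-\operatorname{diag}(\bar\lambda_i^k)\nabla f_i(x_i^k)\big),\\ e^k&=-\frac1m\sum_i\operatorname{diag}(\bar\lambda_i^k)\big(\nabla f_i(x_i^k)-\nabla f_i(z^k)\big).\end{aligned} \tag{19}$$

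The map $U$ is Lipschitz, $\xi^k$ has conditional mean zero, and $\|e^k\|\le C\sqrt{q_ku_k}\,R_k$. Together with (18), this gives (6) with $\beta_k=C(q_k+u_k+q_ku_k)$, which is a.s. summable.

Theorem 1 now gives (16) and the convergence of $z^k$ to a point of $X^*$. In particular, $R_k$ is a.s. bounded, so $\|y^k\|_*^2=u_kR_k^2\to0$. ∎

**Remark 1.** Theorem 2 contains [4, Theorem 2] as the case of deterministic scalar means and $p=1$. By (16) and convexity, the $\gamma$-weighted average of $\bar x^0,\dots,\bar x^t$ has optimality gap $O(1/\sum_{k\le t}\gamma_k)$ a.s., which is the usual bound for a common stepsize.

**Remark 2.** Suppose that an agent departs from the baseline in successive episodes. In episode $j$, it falls behind by a total of $\delta_j$ and catches up at any later time. Then $V_p(S)<\infty$ exactly when $\sum_j\delta_j^p<\infty$. For $\delta_j=j^{-a}$, condition (1) requires $a>1$, whereas Theorem 2 covers every $a>1/2$. Theorem 4 below shows that convergence can fail for every $a\le1/2$.

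**Remark 3.** Each agent can enforce (4) by itself. Let $\gamma_k=1/(k+1)$ and $r_k=1/\log^2(k+3)$. An agent may choose each coordinate of its mean stepsize anywhere in $[0,2\gamma_k]$, by any private rule, provided that the corresponding offset obeys $|s^k|\le r_k$.

To see this, take $p=7/4$ and $\psi(s)=s|s|^{p-1}$. Since $|s-s'|^p\le2^{p-1}|\psi(s)-\psi(s')|$,

$$V_p(s)^p\le2^{p-1}p\sum_k\gamma_kr_k^{p-1}<\infty.$$

Such rules allow the means to differ by a fixed fraction of $\gamma_k$ at every iteration, which (1) excludes.

## V. Convergence Analysis for Non-Convex Objectives

When the goal is stationarity, the exponent $p=2$ is admissible. The proof uses time windows, as in [11], [12].

**Theorem 3.** Let Assumptions 1 and 2 hold, let $F$ be bounded below, and let all $\nabla f_i$ be bounded. Suppose that (3) holds, that (4) holds with $p=2$, and that $\|\bar\lambda_i^k\|\le c\gamma_k$ for a constant $c$. Then a.s. $x_i^k-\bar x^k\to0$ and $F(\bar x^k)$ converges. Moreover, $\nabla F(\bar x^k)$ and $\frac1m\sum_i\nabla f_i(x_i^k)$ tend to zero a.s. and in mean square.

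*Proof.* We use (5), (17), and (19), none of which requires convexity. The right side of (18) can now be replaced by $Cq_k$. Lemma 3 gives $\sum_k\|y^k\|_*^2<\infty$ a.s., which proves consensus. It also follows that $\sum_k\|e^k\|$ and $\sum_k\mathbb E[\|\xi^k\|^2|\mathcal F_k]$ are a.s. finite.

Let $h=1/(8L)$ and $k_0=0$. Let $k_{j+1}$ be the first index for which $h_j=\sum_{k=k_j}^{k_{j+1}-1}\gamma_k\ge h$. Then $h_j\le2h$ for all large $j$. On the window $I_j=[k_j,k_{j+1}]$, put

$$N^k=\sum_{l=k_j}^{k-1}(\xi^l+e^l),\qquad\nu_j=\max_{k\in I_j}\|N^k\|.$$

We claim that $\sum_j\nu_j^2<\infty$ a.s. The contribution of $e$ is summable over the windows. For $\xi$, stop just before the sum of the conditional variances exceeds an integer $H$. The events $\{k_j\le k<k_{j+1}\}$ lie in $\mathcal F_k$, so Doob's inequality bounds the expected sum of the squared window maxima by $4H$. Letting $H\to\infty$ proves the claim.

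Now fix a large $j$. The map $U$ is bounded and Lipschitz, and $\|\mu^k\|\le C\gamma_k$. Hence $\hat z^k=z^k-N^k$ has length at most $C$ on $I_j$. Summation by parts bounds the partial sums of $U(\hat z^k)\mu^k$ on $I_j$ by $C\operatorname{osc}(S;I_j)$. Replacing $\hat z^k$ by $z^k$ changes them by at most $C\nu_j$. Therefore

$$\pi_j:=\max_{k\in I_j}\Big\|\sum_{l=k_j}^{k-1}\big(U(z^l)\mu^l+\xi^l+e^l\big)\Big\|\le C\big(\operatorname{osc}(S;I_j)+\nu_j\big).$$

Since $\sum_j\operatorname{osc}(S;I_j)^2\le V_2(S)^2$, we obtain $\sum_j\pi_j^2<\infty$.

Put $G_j=\|\nabla F(z^{k_j})\|$ and $r_j=\max_{k\in I_j}\|z^k-z^{k_j}\|$. From (5), $r_j\le h_j(G_j+Lr_j)+\pi_j$. As $Lh_j\le1/4$, this gives $r_j\le\frac43(h_jG_j+\pi_j)$. It follows that

$$z^{k_{j+1}}-z^{k_j}=-h_j\nabla F(z^{k_j})+v_j,\qquad\|v_j\|\le Lh_jr_j+\pi_j\le\frac{h_jG_j+4\pi_j}3.$$

The descent lemma, with $L\le1/h_j$, yields

$$F(z^{k_{j+1}})-F(z^{k_j})\le-\frac{h_jG_j^2}2+\frac{\|v_j\|^2}{2h_j}\le-\frac{hG_j^2}3+\frac{2\pi_j^2}h.$$

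Thus $F(z^{k_j})$ converges, $G_j\to0$, and $r_j\to0$. The almost sure claims follow because $F$ and all $\nabla f_i$ are Lipschitz. The mean-square claims follow by bounded convergence. ∎

**Remark 4.** The bound $\|\bar\lambda_i^k\|\le c\gamma_k$ is automatic for nonnegative scalar means with average $\gamma_k$. A lower bound on $F$ is also used, tacitly, in the proof of [4, Theorem 3]. With that bound understood, Theorem 3 implies [4, Theorems 3 and 4], and it does not need the Lipschitz Hessians assumed in the latter.

## VI. Sharpness Analysis

In this section, gradients are exact, stepsizes are deterministic scalars $\lambda_i^k$, $W=B^k=\mathbf 1\mathbf 1^T/m$, and $x_i^0=0$. All agents then hold the same vector $z^k$, and

$$z^{k+1}=z^k-\frac1m\sum_i\lambda_i^k\nabla f_i(z^k). \tag{20}$$

We call the stepsizes *admissible* if each sequence $(\lambda_i^k)_k$ is nonnegative, non-summable, and square summable.

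Conditions (1) and (4) are unaffected by changing the common part of the stepsizes, or by inserting iterations in which all agents use the baseline. Part 2) below shows that any sufficient condition with these two invariances must imply finite 2-variation.

**Theorem 4.**

1) For $m=3$ and $d=1$, there are quadratic $f_i$ with $F$ convex and $X^*\ne\emptyset$, and admissible stepsizes satisfying (3) and $V_2(S)<\infty$, such that $z^k$ is unbounded.

2) Let $m\ge2$. Let $\mu^k\in\mathbb R^m$ be any square-summable sequence with $\mathbf 1^T\mu^k=0$ whose partial sums have infinite 2-variation. Then one can insert finite strings of zeros into $\mu$ to obtain a sequence $\tilde\mu$ with the following property. There are admissible stepsizes $\lambda_i^k=\gamma_k+\tilde\mu_i^k$ and convex functions $f_i$ on $\mathbb R^2$, with Lipschitz gradients and $X^*\neq\emptyset$, for which $z^k$ does not converge.

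*Proof.* **Part 1).** We adapt the classical lacunary example for the failure of Young's inequality at exponent 2 (cf. [13]). For $t\in[0,1]$, let

$$Z_n(t)=\sum_{j=1}^n2^{-j}\big(e^{2\pi\mathrm i4^jt}-1\big).$$

Then $Z_n(0)=Z_n(1)=0$ and $|Z_n|\le2$. Also,

$$|Z_n(t)-Z_n(t')|\le\sum_{j\ge1}2^{-j}\min\{2,\,2\pi4^j|t-t'|\}\le C|t-t'|^{1/2},$$

so the 2-variation of $Z_n$ is bounded independently of $n$. Orthogonality gives $\int_0^1\operatorname{Re}Z_n\,d\operatorname{Im}Z_n=\pi n$.

For each $r\ge2$, the corresponding integral for the loop $2^{-r}Z_{4^r}$ equals $\pi$. Sample this loop on a grid so fine that the right-endpoint Riemann–Stieltjes sum is at least 3. Concatenate the sampled loops into a sequence $\zeta^k$. Then $|\zeta^k|\le1/2$ and $V_2(\zeta)\le C\sum_r2^{-r}<\infty$.

Put $P^k=1+\operatorname{Re}\zeta^k\in[1/2,3/2]$ and

$$\mu_1^k=\operatorname{Im}(\zeta^{k+1}-\zeta^k),\qquad\mu_2^k=1-\frac{P^k}{P^{k+1}},\qquad\mu_3^k=0.$$

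We have $\mu_2^k=\log P^{k+1}-\log P^k+O(|\zeta^{k+1}-\zeta^k|^2)$, and the remainder is summable. The partial sums of $\mu^k$ therefore have finite 2-variation. With $\gamma_k=|\mu_1^k|+|\mu_2^k|+1/(k+1)$, the stepsizes $\lambda_i^k=\gamma_k+\mu_i^k$ are admissible and satisfy (3).

Take $f_1(x)=-3x$, $f_2(x)=3x^2/2$, and $f_3=-f_1-f_2$, so that $F=0$. Recursion (20) becomes $z^{k+1}=(1-\mu_2^k)z^k+\mu_1^k$, that is,

$$P^{k+1}z^{k+1}=P^kz^k+P^{k+1}\mu_1^k.$$

Thus $P^kz^k$ increases by at least 3 over each loop, and $z^k$ is unbounded.

**Part 2).** After relabeling the agents, $s^k=\sum_{l<k}\mu_1^l$ has infinite 2-variation. Use the baseline $\|\mu^k\|$ at the original iteration $k$, and the baseline $1/(6+t)$ at the $t$th inserted iteration, $t=0,1,\dots$. We will insert infinitely many iterations in total, so the stepsizes are admissible.

Write $z=(u,v)$. For a convex $F$ to be chosen, let $f_1=F-(m-1)u$ and $f_i=F+u$ for $i>1$. Then (20) becomes

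$$z^{k+1}=z^k-\gamma_k\nabla F(z^k)+(\tilde\mu_1^k,0).$$

If $s^k$ does not converge, take $F=0$ and insert one iteration after each original one. Then $z^k$ does not converge.

Suppose now that $s^k$ converges. Every tail of $s$ has infinite 2-variation, so there are $0=k_0<k_1<\cdots$ such that $d_j=s^{k_{j+1}}-s^{k_j}$ satisfies $\sum_jd_j^2=\infty$. Block $j$ consists of the original iterations $k_j\le k<k_{j+1}$. Put

$$\tau_j=\sum_{k=k_j}^{k_{j+1}-1}\|\mu^k\|,\qquad a_j=\operatorname{osc}(s;[k_j,\infty))+2^{1-j}.$$

The sequence $a_j$ decreases to zero. Define $\phi$ on $[0,\infty)$ by $\phi(0)=0$ and

$$\phi'(t)=\sum_{j\ge0}\frac{2^{-j-1}\max\{t-2a_{j+1},0\}}{1+4a_0\max_{l\le j}\tau_l}.$$

The function $\phi'$ is nondecreasing and 1-Lipschitz, and it vanishes only at zero. At $t=2a_j$, only terms with index at least $j$ contribute, so

$$2\tau_j\phi'(2a_j)\le2^{-j}. \tag{21}$$

Let $H_\pm(z)=\|z\|\pm v$. These functions are nonnegative, convex, and 2-Lipschitz. Set $F=\phi\circ H_-$. Then $F$ is convex and $X^*=\{(0,v):v\ge0\}$. Away from the origin, the local Lipschitz constant of $\nabla F$ is at most $4+\phi'(H_-(z))/\|z\|\le6$. Since $\nabla F(z)\to0=\nabla F(0)$ as $z\to0$, the gradient is globally 6-Lipschitz.

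The gradients of $H_+$ and $H_-$ are orthogonal for $z\ne0$. Convexity of $H_+$ therefore gives

$$H_+(z-\gamma\nabla F(z))\ge H_+(z)\qquad\text{for all }z\text{ and }\gamma\ge0. \tag{22}$$

After block $j$, insert at least one iteration, and continue inserting until the distance to $X^*$ is at most $2^{-j-1}$. By Lemma 1, this takes finitely many steps. The state $z_{(j)}$ at the start of block $j$ is thus within $2^{-j}$ of a point $(0,v_j)\in X^*$.

The gradient steps in block $j$ have total length at most $2^{-j}$. Indeed, as long as their accumulated length is at most $2^{-j}$, the state is within $a_j$ of $X^*$, and so $\|\nabla F\|\le2\phi'(2a_j)$. The assertion follows by induction from (21).

The block therefore ends within $2^{1-j}$ of $(d_j,v_j)$. Applying (22) to the inserted iterations, we obtain

$$H_+(z_{(j+1)})-H_+(z_{(j)})\ge\sqrt{d_j^2+v_j^2}-v_j-6\cdot2^{-j}.$$

Suppose that the iterates were bounded. Then $d_j$ and $v_j$ would be bounded, so $\sqrt{d_j^2+v_j^2}-v_j\ge c\,d_j^2$ for some $c>0$. Summing over $j$ would give $H_+(z_{(j)})\to\infty$, a contradiction. ∎

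**Remark 5.** These examples concern convergence of the iterates, which is the conclusion of Theorem 2 and of [4, Theorem 2]. They do not show failure of the objective values to converge. They determine the range of exponents exactly, but do not classify the individual offsets that have finite 2-variation and infinite $p$-variation for every $p<2$. In particular, we leave open whether $p=2$ suffices when every $f_i$ is convex.

## VII. Conclusions

Exact convergence of decentralized SGD with private random stepsizes does not require summable differences between the mean stepsizes. For a convex aggregate objective, finite $p$-variation of the accumulated differences guarantees convergence to a common minimizer on all problems if and only if $p<2$. For stationarity with non-convex objectives and bounded gradients, $p=2$ is also enough. The algorithm and its messages are those of [4], and we claim no new privacy guarantee. The results enlarge the class of private stepsize rules that agents can use while retaining exact convergence.

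## Appendix

The first lemma is a discrete form of Young's argument [13].

**Lemma 2.** Let $\mathcal P_0=\{I_0\},\mathcal P_1,\dots$ be nested partitions of a finite interval $I_0$ into intervals. Suppose that each interval has at most $K$ children and that the partitions eventually consist of singletons. Let $\delta^k\in\mathbb R^d$, $U^k\in\mathbb R^{d\times r}$, and $\mu^k=S^{k+1}-S^k\in\mathbb R^r$. For every interval $I$ of these partitions, let $h(I)\ge0$ satisfy

$$\|(U^a)^T\delta^b-(U^c)^T\delta^c\|\le h(I)\quad\text{for all }a,b,c\in I\text{ with }a,c<\max I.$$

Then, for $s=\min I_0$ and every $t\in I_0$,

$$\Big|\sum_{k=s}^{t-1}\langle\delta^{k+1},U^k\mu^k\rangle-\langle\delta^s,U^s(S^t-S^s)\rangle\Big|\le2K\sum_{j\ge0}\sum_{I\in\mathcal P_j}h(I)\operatorname{osc}(S;I).$$

*Proof.* Intersecting all intervals with $[s,t]$ preserves the hypotheses, so we may assume that $t=\max I_0$. For an interval $I$, let $Y(I)$ be the expression inside the absolute value, with $s,t$ replaced by the endpoints of $I$. It vanishes on singletons.

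Let $I$ be a non-singleton with left endpoint $c$ and consecutive children $I_i=[s_i,t_i]$, $1\le i\le n\le K$. Then

$$\begin{aligned}Y(I)-\sum_{i=1}^nY(I_i)={}&\sum_{i=1}^n\big\langle(U^{s_i})^T\delta^{s_i}-(U^c)^T\delta^c,\ S^{t_i}-S^{s_i}\big\rangle\\&+\sum_{i=1}^{n-1}\big\langle(U^{t_i})^T\delta^{t_i+1}-(U^c)^T\delta^c,\ \mu^{t_i}\big\rangle.\end{aligned}$$

A term of the first sum with $s_i=\max I$ is zero. Every other term has absolute value at most $h(I)\operatorname{osc}(S;I)$. Summing over all intervals and levels proves the claim. ∎

**Lemma 3** (Robbins and Siegmund [18]). Let $u_k,a_k,b_k,c_k$ be finite, nonnegative, $\mathcal F_k$-measurable random variables with

$$\mathbb E[u_{k+1}|\mathcal F_k]\le(1+a_k)u_k+b_k-c_k.$$

If $\sum_k(a_k+b_k)<\infty$ a.s., then a.s. $u_k$ converges and $\sum_kc_k<\infty$.
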